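# Jamming Thresholds for Node–Segment Contact Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

KKT guarantees for contact solvers usually assume a constraint qualification, which fails exactly when contact forces can balance with no applied load. We study when this happens in the cloth model used to evaluate IP-ADMM: a planar chain of $n$ nodes in a disk of radius $R$, with every node at distance at least $s$ from every nonincident segment. Hard disks jam only when $s/R=\Omega(1/n)$. We show that a single non-crossing chain can jam with $s/R\le 2^{-\Omega(n)}$, and that none jams below $n^{-O(n)}$. The second bound comes from a velocity field that changes every node–segment distance $d$ at relative rate $\log(1/d)\pm O(n\log n)$, and it gives an explicit qualification margin. Node–segment constraints also admit self-crossing chains. For these the threshold is $2^{-2^{\Theta(n)}}$, so the qualification can fail solely because of unphysical configurations.

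## 1 Introduction

Thin objects are commonly simulated by requiring a minimum distance between mesh primitives [8]. Interior-Point ADMM (IP-ADMM) [10] treats such constraints in parallel and has finite-time guarantees. Its Fritz–John rates need no constraint qualification. Its KKT rates assume Uniform Band-MFCQ, a uniform Mangasarian–Fromovitz condition that [10] leaves unverified on its own cloth benchmark.

A failure of this condition is a *jam*: a configuration whose active contacts carry nonzero forces that cancel at every node. For hard disks, the forces must travel across the container through touching bodies, so a jam needs about as many bodies as fit along a diameter [1]. Cloth behaves differently, because a long segment acts as a lever.

We ask how few nodes a thin cloth needs in order to jam. This paper makes two contributions, summarized in Table 1.

- **A nearly sharp threshold for non-crossing cloth.** We construct exact jams of a single open chain with $O(\log(R/s))$ nodes. We also prove that every non-crossing jam has $\Omega(\log(R/s)/\log\log(R/s))$ nodes.
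- **A sharp threshold when crossings are allowed.** On the full feasible set, where the assumption of [10] is stated, the answer is $\Theta(\log\log(R/s))$. Planarity is therefore essential to the first result.

**Table 1.** Jamming thresholds.

| Model | Smallest jamming ratio | Fewest nodes that jam at some ratio $\le\sigma$ |
|---|---|---|
| Hard disks in a box [1] | $\Theta(1/n)$ | $\Theta(1/\sigma)$ |
| Non-crossing chain (Theorem 4.1) | between $n^{-O(n)}$ and $2^{-\Omega(n)}$ | $\log(1/\sigma)$, up to an $O(\log\log(1/\sigma))$ factor |
| Arbitrary chain (Theorem 4.5) | $2^{-2^{\Theta(n)}}$ | $\Theta(\log\log(1/\sigma))$ |

## 2 Related Work

**Qualification and jamming.** Baryshnikov, Bubenik and Kahle [1] relate critical configurations of hard spheres to balanced stresses and find the first critical radius in a box. Our thresholds are the analogue for chains. Pan [11] also uses jam values, for clearance from segment obstacles. Without a container, dilation opens every contact, as Cantarella et al. [4] observe for links. Bolte, Hochart and Pauwels [3] show that a semialgebraic system satisfies MFCQ for all but finitely many diagonal perturbations. We locate the first exceptional clearance for chains, which to our knowledge has not been studied.

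**Planar chains and drawings.** The expansive motions of Connelly, Demaine and Rote [5] preserve edge lengths and ignore any container. Here edges may stretch, but nodes on the container must move inward. Di Battista and Frati [6] bound the vertex–edge resolution of Tutte–Floater drawings and morphs, which can be exponentially small. Their bounds concern the output of particular algorithms, whereas we need an improving direction at an arbitrary drawing. Our Lemma B.2 adapts the sign-counting proof of Tutte's embedding theorem by Gortler, Gotsman and Thurston [7].

**Segment graphs.** McDiarmid and Müller [9] show that some segment intersection graphs require doubly exponential integer coordinates. Our crossing jams are deduced from their theorem.

## 3 Problem Setting and the Cloth Instance

A *chain* is a tuple $q=(q_1,\dots,q_n)$ of points in the plane, with $n\ge3$ and segments $[q_j,q_{j+1}]$. For a pair $c=(i,j)$ with $i\notin\{j,j+1\}$, let $d_c$ be the distance from $q_i$ to $[q_j,q_{j+1}]$. The *clearance* of $q$ is $\min_c d_c$. Given $s,R>0$, the chain is *feasible* if
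$$d_c\ge s\ \text{ for all }c,\qquad |q_i|\le R\ \text{ for all }i.$$

Of any two nodes, one is an end of a segment not incident to the other. Hence the nodes of a feasible chain are at least $s$ apart, and two nodes at distance exactly $s$ give an active constraint.

Suppose the clearance is positive. Write $z_c=(1-t_c)q_j+t_cq_{j+1}$ for the point of the segment closest to $q_i$, and $\nu_c=(q_i-z_c)/d_c$. Then $d_c$ is $C^1$, and its derivative along a velocity $w=(w_1,\dots,w_n)$ is
$$\dot d_c=\langle\nu_c,\;w_i-(1-t_c)w_j-t_cw_{j+1}\rangle.\tag{1}$$
Two nonadjacent segments are either disjoint or cross transversally, and both cases persist under small perturbations. A chain of positive clearance is *embedded* if it has no crossing.

**Definition 3.1 (Margin and jam).** The margin of a feasible chain is
$$\gamma(q)=\max_{\|w\|\le1}\ \min\Big(\{\dot d_c: d_c=s\}\cup\{-\langle q_i,w_i\rangle/R:|q_i|=R\}\Big),$$
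with $\min\emptyset=+\infty$. The chain is *jammed* if $\gamma(q)=0$, that is, if MFCQ fails at $q$.

By Gordan's alternative, $q$ is jammed if and only if it has a *stress*: multipliers $\lambda_c,\mu_i\ge0$ on the active constraints, not all zero, such that
$$\sum_c\lambda_c\dot d_c=\sum_i\mu_i\langle q_i,w_i\rangle/R\qquad\text{for all }w.\tag{2}$$

Let $s_n$ be the least ratio $s/R$ at which an embedded $n$-node chain jams. Let $s_n^\times$ be the least ratio at which any $n$-node chain jams. Equally spaced nodes on a diameter jam at ratio $2/(n-1)$, and only finitely many ratios jam (Lemma D.1), so both minima exist.

**Relation to IP-ADMM.** The cloth model of [10] writes these constraints as smoothed blocks $f_i(A_ix)\ge0$, with $x=q$. We take its short-segment smoothing length to satisfy $\ell_{\rm act}\le s/2$. Uniform Band-MFCQ asks for $\gamma_{\rm cq},\delta_{\rm cq}>0$ with the following property. Whenever $f_i(y_i)\ge0$ and $\|A_ix-y_i\|\le\delta_{\rm cq}$ for all $i$, some unit $w$ satisfies $\nabla f_i(y_i)^TA_iw\ge\gamma_{\rm cq}$ for every block with $f_i(y_i)\le\delta_{\rm cq}$.

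**Proposition 3.2.** Uniform Band-MFCQ holds for the cloth model if and only if no feasible chain is jammed. Its restriction to embedded $x$ holds if and only if no embedded feasible chain is jammed.

## 4 Jamming Thresholds and Qualification Analysis

All constants are absolute. Complete proofs are in the appendices.

### 4.1 Embedded Chains

**Theorem 4.1 (Embedded threshold).** There are $c_1,C_1>0$ such that, for all sufficiently large $n$,
$$n^{-C_1n}\le s_n\le2^{-c_1n}.$$
Moreover, if $n\ge3$ and $s/R\le n^{-C_1n}$, then every embedded feasible chain has $\gamma(q)\ge s/(12R\sqrt n)$.

The lower bound follows from a statement about all distances at once.

**Theorem 4.2 (Logarithmic opening field).** There is $C_0>0$ such that, with $B=C_0n\log n$, every embedded chain in a disk of radius $1/4$ has a velocity $w$ satisfying
$$|w_i|\le B\ \text{ for all }i,\qquad\Big|\frac{\dot d_c}{d_c}-\log\frac1{d_c}\Big|\le B\ \text{ for all }c.$$

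**Corollary 4.3 (KKT rate for thin cloth).** Suppose $s/R\le n^{-C_1n}$. Run ordinary IP-ADMM on the cloth model with the theorem-sufficient parameters of [10] and $p=1/2$. If the iterates are embedded, the best KKT residual after $K$ iterations is $O(K^{-1/4})$, with no qualification hypothesis.

**Proof sketch.** For Theorem 4.2, triangulate around the chain. We ask each length $\ell$ to grow at relative rate about $\log(1/\ell)$, and each small angle $\alpha$ at relative rate about $\log(1/\alpha)$. These demands nearly agree around every triangle: the mismatch is $O(\log n)$ times its smallest altitude (Lemma B.1). Planarity lets us remove each mismatch with a correction whose gradient is $O(\log n)$ on every triangle, however thin (Lemma B.2). There are $O(n)$ triangles. Subtracting a dilation then moves the container contacts inward while the tiny gaps keep opening.

For the jam, consider nested equilateral triangles, each pressing its corners against the side midpoints of the next. Sizes double and forces halve at each layer. A single open chain cannot contain closed triangles, so Lemma C.1 replaces a layer with three open arcs in exact equilibrium. Six copies of the resulting structure support one another inside the disk, and Lemma C.2 joins all the pieces into one chain.

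**Proposition 4.4 (Margins at every clearance).**

(a) Let $e$ be a unit vector and $0<\kappa\le1$. If every node of a feasible chain that touches the container has $\langle q_i,e\rangle\ge\kappa R$, then $\gamma(q)\ge\kappa s/(4R\sqrt n)$.

(b) For every sufficiently small $s/R$, some embedded feasible chain with $O(\log(R/s))$ nodes avoids the container and has $\gamma(q)\le3s/R$.

**Interpretation.** Part (a) gives a test that can be applied to a solver's output. A feasible cloth that touches only the open lower half of the container satisfies MFCQ, so slow KKT certification there is not caused by a jam. Part (b) shows that perturbing $s$ away from the finitely many jamming values does not restore a good worst-case margin. The margin can still be exponentially small in the number of nodes.

### 4.2 Chains with Crossings

**Theorem 4.5 (Crossing threshold).** As $n\to\infty$, $s_n^\times=2^{-2^{\Theta(n)}}$.

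**Proof sketch.** Quantifier elimination bounds the jamming ratios from below. For the upper bound, fix a crossing pattern that has no realization on a small grid, and maximize the clearance among chains with that pattern. The maximizer is jammed, and its clearance is tiny, since otherwise it could be rounded to a small grid.

**Interpretation.** For large $n$ we have $s_n^\times<s_n$. At ratio $s_n^\times$, Uniform Band-MFCQ fails as stated, yet holds when restricted to embedded chains.

## 5 Limitations and Conclusion

Node–segment contact can lose its constraint qualification with exponentially fewer nodes than disk contact. Allowing crossings lowers the count by another exponential.

Four limitations remain. First, the bounds on $\log(1/s_n)$ differ by a factor $\log n$, and we do not know the exact order. Second, our constants are large, so the thresholds do not decide the benchmark sizes $n\le24$ of [10], although Proposition 4.4(a) applies at every size. Third, we do not claim that our jams are stable or that a solver reaches them. Finally, Corollary 4.3 assumes that the iterates stay embedded. Natural next steps are to close the logarithmic gap and to treat triangle meshes in space, where the planar counting argument is unavailable.

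## A Constraint Model and Band-MFCQ

**Proof of Proposition 3.2.** The smoothing in [10] changes the squared distance only for segments shorter than $\ell_{\rm act}$. For those, its value is at most the squared distance to the midpoint.

Suppose $|u-v|<\ell_{\rm act}$, where $[u,v]$ and $[v,v']$ are adjacent segments. The smoothed distance from $u$ to $[v,v']$ is then less than $3\ell_{\rm act}/2<s$, so that block is violated. Hence the smoothing is inactive near every point satisfying all blocks. The remaining modulations are increasing with positive derivative. The blocks therefore define our feasible set, and their active gradients are positive multiples of ours.

If the band condition holds, taking $y_i=A_ix$ excludes jams. If it fails, choose counterexamples $(x^k,y^k)$ for $\gamma_{\rm cq}=\delta_{\rm cq}=1/k$. The container blocks bound $x^k$, so a subsequence converges to a feasible $x$. This limit is embedded if the $x^k$ are, because crossings persist under perturbation. For large $k$, every block in the band is active at $x$. If $\gamma(x)>0$, a single direction would then work for all large $k$, by continuity of the gradients. Thus $x$ is jammed. ∎

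## B Geometric Lemmas

We identify the plane with $\mathbb C$. The *width* $\operatorname{wid}(abc)$ of a triangle is its smallest altitude, and is zero for collinear points. For positive numbers $a_1,\dots,a_m$ with sum $a$, the entropy bound gives
$$\sum_ja_j\log\frac1{a_j}=a\Big(\log\frac1a+H\Big)\quad\text{with }0\le H\le\log m.\tag{3}$$

**Lemma B.1 (Nearly consistent increments).** Let $P\subset\mathbb C$ be a finite set of at least three points with diameter at most $1$, and put $\Lambda=\log|P|$. There is an antisymmetric map $\beta:P\times P\to\mathbb C$ with two properties.

(i) For $a\ne b$, $\beta(a,b)=(\rho+\mathrm i\phi)(b-a)$, where $\rho=\log(1/|b-a|)+O(\Lambda)$, and $\phi=O(\Lambda)$ depends only on the direction of the line $ab$.

(ii) For all $a,b,c\in P$, $|\beta(a,c)+\beta(c,b)-\beta(a,b)|=O(\Lambda)\operatorname{wid}(abc)$.

*Proof. Stretching.* Sort the distinct first coordinates of $P$. Let the function $v_1$ increase by $t\log(1/t)$ across each gap of length $t$. Define $v_2$ in the same way from the second coordinates, and set $v=v_1+\mathrm iv_2$ on $P$.

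If $b-a$ has coordinates $e_1,e_2$, then by (3) the $j$th coordinate of $v(b)-v(a)$ is $e_j(\log(1/|e_j|)+O(\Lambda))$, read as zero if $e_j=0$. Since $|e_j|\log(|b-a|/|e_j|)\le|b-a|$, we get
$$v(b)-v(a)=(\rho+\mathrm i\omega)(b-a),\qquad\rho=\log\frac1{|b-a|}+O(\Lambda),\quad\omega=O(\Lambda).$$
This defines the real numbers $\rho$ and $\omega$.

*Rotation.* The directions of lines through two points of $P$ cut $\mathbb R/\pi\mathbb Z$ into at most $|P|^2$ arcs. Let $\Phi$ increase by $t(\log(1/t)-H_0)$ across an arc of length $t$, where $H_0$ makes the increments sum to zero. By (3), $H_0=O(\Lambda)$, and for any two of these directions,
$$\Phi(\theta+\alpha)-\Phi(\theta)=\alpha\big(\log(1/\alpha)+O(\Lambda)\big),\qquad0<\alpha<\pi.\tag{4}$$
Normalize $\Phi$ to vanish at one direction, so that $\Phi=O(\Lambda)$. Let $\phi$ be its value at the direction of $ab$. This gives (i).

*Closure.* Along a line, $\rho\,(b-a)$ is the projection of $v(b)-v(a)$ onto that line, and $\phi$ is constant. Thus (ii) holds for collinear points.

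Otherwise, relabel so that $ab$ is a longest side and $c$ lies to its left. Use a frame aligned with $ab$, in which
$$b-a=x_1+x_2,\qquad c-a=x_1+\mathrm i\eta,\qquad b-c=x_2-\mathrm i\eta.$$
Here $\eta$ is the width, and $x_j=\eta\cot\alpha_j$ for the base angles $\alpha_j\in(0,\pi/2)$. Index the three sides by $0,1,2$ in the displayed order, and let $\Delta=\beta(a,c)+\beta(c,b)-\beta(a,b)$.

The corresponding sum for $v$ vanishes. Subtracting its real part gives
$$\operatorname{Re}\Delta=\eta(\omega_1-\phi_1-\omega_2+\phi_2)=O(\Lambda\eta).$$
Direct expansion gives
$$\operatorname{Im}\Delta=\eta(\rho_1-\rho_2)+x_1(\phi_1-\phi_0)-x_2(\phi_0-\phi_2).$$
Side $j\in\{1,2\}$ has length $\eta/\sin\alpha_j$, so the first term is $\eta\big(\log(\alpha_1/\alpha_2)+O(\Lambda)\big)$. On $(0,\pi/2)$, both $\alpha\cot\alpha$ and $(1-\alpha\cot\alpha)\log\alpha$ are bounded. By (4), the other two terms therefore sum to $\eta\big(\log(\alpha_2/\alpha_1)+O(\Lambda)\big)$. The logarithms cancel. ∎

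Now fix a straight-line triangulation of a triangle, with no boundary vertices except the three corners. A *form* is an antisymmetric function $\xi$ on oriented edges. Its *circulation* around a face is its sum over the three counterclockwise edges. A linear functional $L$ defines the form $(a,b)\mapsto L(b-a)$. The *slope* of $\xi$ at a corner of a face is the linear functional that agrees with $\xi$ on the two edges at that corner.

**Lemma B.2 (Circulation with bounded slopes).** For each face $F$, there is a real form with circulation $1$ around $F$ and $0$ around every other bounded face, all of whose slopes have norm at most $1/\operatorname{wid}(F)$.

*Proof. Construction.* Each interior vertex $u$ lies in the interior of the convex hull of its neighbors. Choose positive weights with $\sum_vp_{uv}(v-u)=0$.

A dual path from $F$ to the outside gives a form with the required circulations. Add the differences of a vertex function so that the resulting form satisfies
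$$\sum_vp_{uv}\,\xi(u,v)=0\quad\text{at every interior vertex }u.\tag{5}$$
This is a discrete Dirichlet problem, solvable by the maximum principle. Subtracting a linear functional preserves (5) and all circulations. We may therefore assume that $\xi=1/3$ on each counterclockwise edge of $F$.

Let $\mathcal K$ be the closed set of functionals that are at most $1/3$ on these three edges. Such a functional varies by at most $2/3$ on $F$, so its norm is at most $1/\operatorname{wid}(F)$. The three slopes in $F$ belong to $\mathcal K$. It remains to show that all other slopes do too.

*Sign count.* Take $L\notin\mathcal K$ such that $\xi-L$ vanishes on no edge. Orient each edge so that $\xi-L$ is positive. No bounded face is a directed cycle. For faces other than $F$, this follows from zero circulation. For $F$, it follows from positive circulation and $L\notin\mathcal K$.

Each bounded face thus has exactly one corner at which one edge enters and the other leaves. With $m$ interior vertices there are $2m+1$ bounded faces, hence $2m+1$ such corners. Each interior vertex has an even number of them, and at least two by (5). So it has exactly two. Equivalently, the outgoing values of $\xi-L$ change sign exactly twice around each interior vertex.

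*Propagation.* Suppose a face other than $F$ has slope $L_0\notin\mathcal K$. Call a face *flat* if $\xi-L_0$ vanishes on its edges. Let $u$ be a vertex of a flat face that is interior to the triangulation.

If some outgoing value of $\xi-L_0$ at $u$ is nonzero, then (5) provides one of each sign. The two edges of the flat face at $u$ are consecutive and linearly independent. A small generic perturbation $L\notin\mathcal K$ of $L_0$ can give them any prescribed signs while preserving the existing nonzero signs. We can thus force four sign changes around $u$, a contradiction.

Hence every face at $u$ has slope $L_0$ there. None of these faces is $F$, so all are flat. Every interior edge has an interior endpoint, so flatness spreads across all interior edges and reaches $F$. This is impossible. ∎

## C Analysis of Embedded Chains

**Organization.** Section C.1 proves Theorem 4.2 and the lower bound. Section C.2 builds a balanced structure whose size doubles at each step. Section C.3 turns it into one jammed chain.

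### C.1 The Opening Field

**Proof of Theorem 4.2.** Place the disk inside an equilateral triangle of side $1$. Extend the chain to a triangulation whose vertices are the nodes and the three corners. It has $2n+1$ bounded faces.

Call $[z_c,q_i]$ for $c=(i,j)$, and $[q_1,q_i]$ for $i>1$, the *test segments*. Let $P$ consist of the vertices, the points $z_c$, and the isolated intersections of test segments with edges. Then $|P|=O(n^3)$ and every point of $P$ lies on an edge. Each test segment splits into $O(n)$ pieces, each joining two points of $P$ on the boundary of one face.

Take $\beta$ from Lemma B.1, and let $\Delta_F$ be its circulation around $F$. With the forms $\xi_F$ of Lemma B.2, put $\xi=\sum_F\Delta_F\xi_F$. The slopes of this complex form are real-linear maps of norm at most
$$\sum_F|\Delta_F|/\operatorname{wid}(F)=O(n\log n).$$
Extend $\xi$ to subsegments of edges in proportion to signed length. The form $\beta-\xi$ has no circulation and is additive along each edge. Hence there is $w:P\to\mathbb C$ with $w(q_1)=0$ and
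$$w(b)-w(a)=\beta(a,b)-\xi(a,b)$$
whenever $a$ and $b$ lie on a common edge. Set $w_i=w(q_i)$.

Let $a,b\in P$ be distinct points on the boundary of one face. They lie in the union of two edges with a common corner $o$. If $D$ is the slope there, Lemma B.1 and $\operatorname{wid}(aob)\le|b-a|$ give
$$w(b)-w(a)=\beta(a,o)+\beta(o,b)-D(b-a)=(b-a)\log\frac1{|b-a|}+O(n\log n)|b-a|.\tag{6}$$
Summing over pieces and using (3), the final estimate in (6) also holds for the endpoints of every test segment. Applied to $[q_1,q_i]$, it gives $|w_i|=O(n\log n)$.

Along any edge, the normal component of $w$ is affine, since $\phi$ is constant and $\xi$ is proportional to length. If $0<t_c<1$, then $\nu_c$ is normal to the segment, so (1) gives $\dot d_c=\langle\nu_c,w(q_i)-w(z_c)\rangle$. The same identity is immediate if $t_c\in\{0,1\}$. The estimate for $[z_c,q_i]$ now yields
$$\dot d_c=d_c\big(\log(1/d_c)+O(n\log n)\big).\qquad∎$$

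**Proof of the lower bound and margin in Theorem 4.1.** Scale to $R=1/4$. Choose $C_1$ so that the hypothesis implies $\log(1/s)\ge10B$. Put $\hat w_i=w_i-8Bq_i$.

Every active gap opens at rate at least $s(\log(1/s)-9B)\ge Bs$. Every node on the container moves inward at rate at least $2B-B\ge Bs$. Since $|\hat w_i|\le3B$, we obtain $\gamma(q)\ge s/(3\sqrt n)=s/(12R\sqrt n)$. ∎

**Proof of Corollary 4.3.** By the margin just proved and Proposition 3.2, Uniform Band-MFCQ holds for embedded $x$. The conversion from Fritz–John to KKT residuals in [10] invokes the assumption only at the selected iterate. Its $O(K^{-1/4})$ bound therefore applies. ∎

### C.2 Frames and the Doubling Step

A *frame* consists of polygonal arcs of two kinds.

- A *bow* is an arc that always turns to one side, called its inner side. Its edges are *beams*.
- A *post* is a segment, or an arc that always turns to one side with angles of at least $90^\circ$ between consecutive edges. Each post edge has integer length and carries a positive *thrust*, which pushes its endpoints apart.

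Arcs meet only at ends of posts, which are of two types.

- A *foot* meets an interior point of a beam perpendicularly, from the inner side. Its thrust is divided between the beam's endpoints in the proportions $1-t$ and $t$, as in (1). We call these two forces *shares*.
- A *root* is a corner of another arc, or an end of a bow. At a corner, the post leaves at an angle of at least $90^\circ$ to both edges. At an end of a bow, it leaves along the outward normal. No vertex roots two posts.

A vertex other than a foot is *balanced* if the thrusts and shares acting on it sum to zero. At a corner of a bow, every positive combination of the two outward normals is an admissible direction for a post.

A *cell* is an equilateral triangle containing a balanced frame that is invariant, with its thrusts, under rotation by $120^\circ$. Some feet rest perpendicularly on the triangle's walls instead of on beams, at distance at least $3$ from its corners. All other vertices are at distance at least $1/2$ from the walls.

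The two thrusts of a post edge have zero total moment, and passing to shares preserves moment. Balance therefore implies that the thrusts on the walls have zero total moment about the center. By symmetry, the resultant on each wall acts at its midpoint. We rescale all thrusts so that this resultant has size $2$.

**Lemma C.1 (Doubling).** Every cell of sufficiently large inradius $h$ extends to a cell of inradius $h'\in[2h,2h+4]$ by adding three bows, each with three beams, and eighteen posts of length at most $4$.

*Proof.* Center the cell at the origin with a corner at $A=(0,2h)$. Its side is $\ell=2\sqrt3h$, and its upper walls have outward normals $\nu_\pm=(\pm\sqrt3/2,1/2)$. Let $\varrho$ be the clockwise rotation by $120^\circ$. Every object below is added together with its two rotated copies.

We use three parameters,
$$|\theta|\le h^{-3/4},\qquad1\le u\le2,\qquad|r|\le h^{1/2}.$$
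All estimates are uniform on this box as $h\to\infty$.

*The bow.* Put $g=(\sin\theta,\cos\theta)$ and
$$U=A+u\,(1/2,-\sqrt3/2),\qquad W=A+(1/\sqrt3,1).$$
Thus $U$ lies on the right wall, $\langle W,\nu_-\rangle=h$, and $\langle W,\nu_+\rangle=h+1$.

Let $X$ be the point where the line through $W+g$ perpendicular to $g$ meets the line $\langle x,\nu_-\rangle=h+1$. Then $X=A+(0,2)+o(1)$. Put $V=X+(\ell+r)(\cos\theta,-\sin\theta)$. The new bow has vertices
$$\varrho^{-1}U,\quad W,\quad\varrho X,\quad\varrho V.$$

*Forces.* The first beam covers all feet on the left wall. It receives a total share $1+O(1/h)$ at each end.

Balance $U$ with the post $[U,U+\nu_+]$. Its foot lies on the second beam, at distance $a=u+1/\sqrt3$ from $W$. That beam has length $\ell+O(1)$, so its shares are $1+O(1/h)$ at $W$ and $(a+o(1))/\ell$ at $\varrho X$. The shares at $W$ sum to
$$F_W=\nu_-+\nu_++O(1/h)=(0,1)+O(1/h).$$

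Add the post $[W,W+g]$ with thrust $|F_W|$. It balances $W$ provided that
$$\theta-\theta_W=0,\tag{7}$$
where $\theta_W=O(1/h)$ is the clockwise angle from $(0,1)$ to $F_W$.

The foot of this post lies on $[X,V]$, at distance $1/\sqrt3+o(1)$ from $X$. Thus $V$ receives a share $fg$ with $f>0$, and the shares at $X$ sum to
$$F_X=(1+o(1))\,g+\frac{a+o(1)}{\ell}\,\nu_-.$$
The unit vector $g'=F_X/|F_X|$ is $g$ turned counterclockwise by
$$\varepsilon=\frac{\sqrt3a/2+o(1)}{\ell}>0.$$

Balance $X$ with the post $[X,X+g']$. The new triangle has normals $g',\varrho g',\varrho^2g'$ and inradius
$$h'=\langle X,g'\rangle+1=2h+3+o(1).$$

*Supporting $V$.* Let $\tau$ be $g'$ turned clockwise by $90^\circ$. Put $J_1=V+g$ and $J_2=J_1+\tau$. Add the bent post $V,J_1,J_2,J_2+2\varrho g'$, and the straight posts $[J_1,J_1+2g']$ and $[J_2,J_2+2g']$. All angles at $J_1$ and $J_2$ are at least $90^\circ$. The identities
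$$g=\cos\varepsilon\,g'+\sin\varepsilon\,\tau,\qquad\tau=(g'+2\varrho g')/\sqrt3$$
give positive thrusts that balance $V$, $J_1$ and $J_2$. The three new ends lie on the new walls provided that
$$h'-\langle J_1,g'\rangle-2=0,\qquad\langle J_2,\varrho g'\rangle+2-h'=0.\tag{8}$$

*Solving the conditions.* The first expression in (8) equals
$$1+(\ell+r)\sin\varepsilon-\cos\varepsilon-2=\frac{\sqrt3u-3}{2}+o(1).$$
It is negative at $u=1$ and positive at $u=2$.

We have $\langle J_2,\tau\rangle=\ell+r+O(h^{1/4})$ and $\langle J_2,g'\rangle=2h+O(1)$. The second expression in (8) is therefore $\sqrt3r/2+O(h^{1/4})$, which has opposite signs at $r=\pm h^{1/2}$.

The expression in (7) has opposite signs at $\theta=\pm h^{-3/4}$. All three expressions are continuous on the box, so the Poincaré–Miranda theorem gives a common zero. At this zero, $u=\sqrt3+o(1)$.

*Separation.* Relative to $A$, the points $U,W,X$ converge to
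$$(\sqrt3/2,-3/2),\qquad(1/\sqrt3,1),\qquad(0,2),$$
and the new wall converges to the horizontal line at height $3$.

Relative to the new corner with normals $g'$ and $\varrho g'$, in the frame $(\tau,g')$, the points $J_2,J_1,V$ converge to
$$(-2\sqrt3,-2),\qquad(-2\sqrt3-1,-2),\qquad(-2\sqrt3-1,-3).$$
The three feet there are at distance at least $2\sqrt3>3$ from the corner.

In both limiting pictures, arcs meet only at the stated feet and roots. Away from the corners, the new edges are two parallel beams at distance $1$ along each old wall, and one beam at depth between $1$ and $3+o(1)$ along half of each new wall. No new edge enters the interior of the old triangle. The result is therefore a cell. ∎

Start with a cell of large integer inradius $h_0$, consisting of three edges of equal thrust from the center to the wall midpoints. Two of these edges form a bent post, and the third is rooted at its corner. Applying Lemma C.1 $k$ times gives a cell of inradius $h_k\ge2^k$, with $O(k+1)$ edges and total post length $O(k+1)$. Each wall carries at most four feet.

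The limiting pictures also give a constant $c_0>0$, independent of $k$, with the following property. When feet are counted as vertices, all edges have length at least $c_0$, and edges without a common vertex are at distance at least $c_0$. Edges with a common vertex meet at an angle of at least $60^\circ$.

### C.3 Assembling One Chain

**Lemma C.2 (Assembly).** There is a fixed $s>0$ such that, for every $k$, some embedded chain with $O(k+1)$ nodes and clearance $s$ is jammed in a disk of radius $R_k=2\sqrt3h_k+O(1)$.

*Proof.* Take $1/s$ to be an integer that is large in terms of $c_0$.

*Closing the frame.* Divide the plane into six $60^\circ$ sectors. Place a copy of the $k$th cell in each, with one corner pointing toward the origin and two walls parallel to the sector's sides at distance $s/2$. The other twelve corners lie on a circle about the origin, which we take as the container.

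Add to each cell a *final bow* that follows its three walls, omitting the points within distance $2$ of the inward corner. Every wall foot now lies on a beam. Since resultants act at midpoints, corresponding vertices of neighboring final bows receive mirror-image shares.

The ends of neighboring final bows are at distance $s$ and push directly against each other, so their contact balances both.

At an outer corner, let $\hat r$ be the outward radial unit vector and let $\nu$ be the wall normal pointing toward the neighboring cell. The shares there sum to $(\sqrt3/2)\hat r+\nu/2+O(1/h_k)$. For large $h_0$, this is a positive combination of $\hat r$ and $\nu$. It is balanced by the container and by contact with the mirror-image corner at distance $s$.

*Ribbons.* Shorten each post by $s$ at a root and by $2s$ at a foot. Thicken each arc on its inner side to a closed ribbon of width $s$, with square ends and mitered corners. A straight post may be thickened on either side. If it is rooted at an end of a bow, choose the side away from the bow. For the bent posts rooted at $V$, that side is already the inner side.

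Distinct ribbons are at distance at least $s$:

- Near a root $p$ with post direction $\nu$, one ribbon lies in $\langle x-p,\nu\rangle\le0$ and the other in $\langle x-p,\nu\rangle\ge s$.
- Near a foot, the shortening leaves a gap of $s$.
- Different cells are at least $s$ apart.
- Elsewhere, the bound $c_0$ applies.

*Connectors.* Two ribbons can be joined at a foot, at a root on an end of a bow, or at neighboring ends of final bows. The table gives the connecting rectangle in local coordinates, in units of $s$. In each row, the beam of the first ribbon lies on $y=0$.

| Place | First ribbon | Second ribbon | Connector |
|---|---|---|---|
| Foot | $\mathbb R\times[-1,0]$ | $[0,1]\times(-\infty,-2]$ | $[0,1]\times[-2,-1]$ |
| End of a bow | $(-\infty,0]\times[-1,0]$ | $[0,1]\times[1,\infty)$ | $[0,1]\times[-1,1]$ |
| Two final ends | $(-\infty,0]\times[-1,0]$ | $(-\infty,0]\times[1,2]$ | $[0,1]\times[-1,2]$ |

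The graph of available connections is connected. Indeed, every post has a foot, every nonfinal bow reaches a later bow through its bent post, and the final bows form a cycle.

Add the connectors of a spanning tree. The union is a topological disk, so its boundary is a simple closed polygon. Take as nodes its corners, together with the points of each original post at arclength multiples of $s$, excluding feet. All these points lie on the polygon. There are $O(k+1)$ nodes, and each beam is a single segment.

*Clearance.* Near a foot or an end of a ribbon, the nodes of the ribbons concerned lie on a square grid of mesh $s$ and their edges follow grid lines. Near a mitered corner, the two sides of a ribbon are at distance $s$. The only additional nodes on such a ribbon lie along a post, spaced by $s$ on edges that meet at an angle of at least $90^\circ$. Together with the separation of distinct ribbons, this shows that the clearance is at least $s$.

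Delete one edge from the inner side of a final bow's ribbon, keeping its endpoints. The result is an embedded feasible chain.

*Stress.* Assign the thrust of each post edge to every pair of consecutive nodes along it. At a foot, assign it also to the pair formed by the last node and the beam. All these pairs are at distance $s$. Forces cancel at the nodes in the interior of a post edge. By (1), the forces at frame vertices are exactly the thrusts and shares. Adding the contacts of the final bows gives a stress (2). ∎

**Proof of the upper bound in Theorem 4.1.** Lemma C.2 uses at most $C(k+1)$ nodes for a constant $C$, and gives $R_k/s\ge2^k$. Take $k=\lfloor n/C\rfloor-1$.

The inner side of a final ribbon contains an unloaded edge of length $\Omega(2^k)$. For large $n$, subdividing this edge at spacing $s$ brings the node count to exactly $n$. This preserves feasibility and the stress. ∎

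**Proof of Proposition 4.4.** (a) Use the shifted dilation $w_i=q_i-(R+s)e/\kappa$. Every active gap opens at rate $s$, and every node on the container moves inward at rate at least $s$. Since $s\le2R$, we have $|w_i|\le4R/\kappa$.

(b) Scale the chains of Lemma C.2 to the given clearance $s$. For large $h_0$, their radii satisfy $R_{k+1}\le3R_k$. Choose $k$ with $R/3\le R_k<R$.

Taking $w=q$ in the stress identity (2) for radius $R_k$ gives $s\sum\lambda_c=R_k\sum\mu_i$. In particular, $\sum\lambda_c>0$. For every $w$ with $\|w\|\le1$, the same identity gives
$$\sum_c\lambda_c\dot d_c\le\sum_i\mu_i=\frac s{R_k}\sum_c\lambda_c.$$
Some active gap therefore opens at rate at most $3s/R$. ∎

## D Analysis of Chains with Crossings

Throughout this appendix, $R=1$.

**Lemma D.1 (Algebraic bound).** For each $n$, only finitely many $s>0$ admit a jam, and each is at least $2^{-2^{O(n)}}$.

*Proof.* By Carathéodory's theorem, a jam has a stress supported on at most $2n+1$ constraints. Fix such a support, and let $S$ be the set of $s>0$ admitting a jam with that support.

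The set $S$ is defined by an existential formula in $O(n)$ variables: the nodes, the parameters $t_c$ on the support, and the multipliers. The formula involves $O(n^2)$ polynomials of bounded degree with bounded integer coefficients.

Finiteness follows by a Sard-type argument, as in [3]. If $S$ contained an interval, semialgebraic selection would give a $C^1$ family $q(s)$ of such jams on a subinterval. The velocity $w=dq/ds$ has $\dot d_c=1$ and $\langle q_i,w_i\rangle=0$ on the support. Then (2) forces every $\lambda_c$ to vanish, and hence every $\mu_i$, a contradiction.

By quantifier elimination [2, Theorem 14.16], $S$ is described by sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are $2^{O(n)}$. Each point of the finite set $S$ is a root of a nonzero polynomial among these. Cauchy's lower bound on nonzero roots completes the proof. ∎

**Proof of Theorem 4.5.** Lemma D.1 gives the lower bound. For the upper bound, put $m=\lfloor n/2\rfloor$. By [9, Theorem 1.3], there is an intersection graph $G$ of $m$ closed segments such that every realization with integer endpoints has a coordinate of absolute value $2^{2^{\Omega(m)}}$.

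*General position.* Take any realization of $G$ and lengthen its segments slightly, making all endpoints distinct. Intersecting segments now cross transversally or overlap along a line.

For the segments on one line, regarded as the horizontal axis, substitute graphs of affine functions over the same intervals. Choose them in order of left endpoints. Each new graph starts below all earlier graphs present at that point, and rises steeply enough to cross them before any of these intervals ends. Scaling the heights down preserves these crossings and leaves all other pairs unaffected.

After treating each such line, perturb so that no three endpoints are collinear. Join the segments into a chain, adding one generic node if $n$ is odd, and scale it into the unit disk. This chain has positive clearance.

*Maximizing the clearance.* Consider the chains in the closed unit disk that have positive clearance and whose segments $[q_{2j-1},q_{2j}]$, $1\le j\le m$, realize $G$. The crossing pattern is locally constant at positive clearance. By compactness, the clearance therefore attains a maximum $s^*$ on this set.

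A maximizer is jammed at $s=s^*$. Otherwise, a small step along a direction of positive margin would stay in the set and increase the clearance.

*Rounding.* Move the nodes of a maximizer linearly to nearest points of $(s^*/2)\mathbb Z^2$. Each $d_c$ changes by at most $s^*/\sqrt2$, so the clearance stays positive and the crossing pattern is preserved. Thus $G$ has an integer realization with coordinates at most $2/s^*+1$ in absolute value. It follows that
$$s_n^\times\le s^*\le2^{-2^{\Omega(n)}}.\qquad∎$$
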